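# A Short Proof of the Donohue–Birge Upper Bound on the Network Recourse Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the optimal value of a minimum cost network flow problem as a function of its link upper capacities. Donohue and Birge showed that this function has convex marginal return functions on links with a common initial node or a common terminal node. For independent, bounded random capacities, they deduced an upper bound on its expected value in which each such group of links is set either all low or all high. We prove both results from first principles. The network argument chooses a nearest point in a polytope and perturbs it on a single link. It uses no paths, cycles, flow decomposition or duality. The bound then follows from one telescoping sum, and it requires independence only between groups.

## 1 Introduction

In a two-stage stochastic program, a first-stage decision is evaluated through the expected optimal cost of a second-stage problem. When the second stage is a minimum cost flow problem, its optimal cost is called the network recourse function. With many random capacities the expectation is too expensive to compute, so bounds are used in its place.

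The Edmundson–Madansky bound [9] requires $2^n$ network problems for $n$ independent capacities. Wallace [14] gave a piecewise linear bound which is much cheaper to compute. Donohue and Birge [1] reduced the count from $2^n$ to $2^h$ by collecting the random links into $h$ groups, each with a common initial node or a common terminal node. They first show, by following the dual variables of the out-of-kilter method through four related problems, that the recourse function has convex marginal return functions within a group. They then apply a two-point inequality from their companion paper [2].

The first of these steps belongs to the theory of substitutes in networks, developed by Shapley [11] for maximum flows and by Gale and Politof [4] and Granot and Veinott [5] for flows with costs (see also Murota and Shioura [10]). That theory gives the shortest earlier proof known to us: decompose the difference of two optimal flows into conformal cycles, and share out the cycles to form two new flows. One can also combine linear programming duality with the lattice results of Topkis [13]. More recently, Long, Qi and Zhang [8] gave a supermodularity criterion for general linear programs, which Zhou, Jiang and Shen [15] applied to network capacities.

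In this paper we keep the classical idea of exchanging two flows for two others with the same sum, but obtain the exchange without any decomposition. We allow unbalanced nodes, as in the preflows of Karzanov [6], and observe that an extremal choice is balanced automatically. For the two-point inequality we use marginal values along a chain, an idea familiar from Edmonds [3] and Shapley [12]. The contribution is the proof, which relies on none of the results just cited.

Section 2 fixes notation. Section 3 proves the marginal return property (Claims 3.1 and 3.2 of [1]). Section 4 proves the upper bound (Proposition 4.1 and inequality (14) of [1]). Section 5 gives two small examples, and Section 6 compares the argument with the earlier ones.

## 2 Formulation of the Network Flow Problem

Consider a finite directed network with nodes $\mathcal N$ and links $\mathcal A$. Let $M$ be its incidence matrix, whose column for link $a$ has $+1$ at the initial node of $a$ and $-1$ at the terminal node. Thus $(Mx)_w$ is the net outflow of $x$ at node $w$. Given net supplies $b$, a *flow* is any vector $x\in\mathbb R^{\mathcal A}$ with $Mx=b$.

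For real costs $c$, real lower capacities $l$ and upper capacities $\phi$, the network recourse function is

$$
f(\phi)=\min\{\,cx \;:\; Mx=b,\ \ l\le x\le\phi\,\}. \tag{1}
$$

A link may be permanently uncapacitated, with $\phi_a=+\infty$. We assume throughout that (1) is not unbounded below, which is automatic when all capacities are finite. If (1) is infeasible, then $f(\phi)=+\infty$. Otherwise the minimum is attained. No integrality is assumed.

A *star* is a set of links which all have the same initial node, or which all have the same terminal node. A vector $z$ lies *between* $x$ and $y$ if $\min\{x_a,y_a\}\le z_a\le\max\{x_a,y_a\}$ for every link $a$.

## 3 Properties of the Network Recourse Function

The function $f$ is non-increasing, since raising capacities enlarges the feasible set. It is convex, since a convex combination of feasible flows is feasible for the same combination of their capacities. The remaining property is pairwise supermodularity, for which we keep the name used in [1].

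**Definition:** A function $g$ has *convex marginal return functions* with respect to coordinates $i\ne j$ if

$$
g(d+\lambda e_i)+g(d+\epsilon e_j)\le g(d)+g(d+\lambda e_i+\epsilon e_j)
$$

whenever $\lambda,\epsilon>0$ and the four points lie in its domain. Here $e_i$ is the $i$th unit vector. For finite $g$, this says that an increment of $g$ in either coordinate is non-decreasing in the other.

The idea is as follows. Take two flows $x$ and $y$, and raise $x$ part of the way toward $y$ on some links leaving a node $v$. Any other node thrown out of balance now has a surplus. Since $y$ is balanced there, that node can pass on some of its surplus by moving one link toward $y$. Hence, once we are as near to $y$ as possible, no surplus is left.

**Lemma 3.1** *Let $x$ and $y$ be flows, let $U$ be a star, and let $x_a\le\zeta_a\le y_a$ for each $a\in U$. Then there is a flow $z$ between $x$ and $y$ with $z_a=\zeta_a$ for all $a\in U$.*

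**Proof:** Replacing $(M,b)$ by $(-M,-b)$ reverses every link and leaves the set of flows unchanged. We may therefore assume that all links of $U$ leave a node $v$, so that

$$
M_{wa}\le 0\qquad\text{for } a\in U,\ w\ne v. \tag{2}
$$

Let $P$ be the set of vectors $z$ between $x$ and $y$ which equal $\zeta$ on $U$ and satisfy $(Mz)_w\le b_w$ for all $w\neq v$. This set is compact. By (2), it contains the vector obtained by raising $x$ to $\zeta$ on $U$. Choose $z\in P$ nearest to $y$ in Euclidean distance.

Suppose that $(Mz)_w<b_w=(My)_w$ for some $w\ne v$. Then $M_{wa}(y_a-z_a)>0$ for some link $a$. By (2), and since $z\le y$ on $U$, this link is not in $U$. Move $z_a$ slightly toward $y_a$. This raises $Mz$ at $w$, where there is slack, and lowers $Mz$ at the other end of $a$. The new point is in $P$ and is nearer to $y$, a contradiction.

Hence $(Mz)_w=b_w$ for all $w\ne v$. Equality also holds at $v$, because the entries of $Mz-b=M(z-x)$ sum to zero. $\square$

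**Theorem 3.2** *Let $\alpha,\beta\in\mathbb R^{\mathcal A}$ be non-negative and vanish outside the same star $S$. Then*

$$
f(\phi+\alpha)+f(\phi+\beta)\le f(\phi)+f(\phi+\alpha+\beta). \tag{3}
$$

*In particular, $f$ has convex marginal return functions with respect to the upper capacities of any two links with a common initial node or a common terminal node.*

**Proof:** We may assume that the right side is finite. Let $x$ be optimal for $\phi$ and $y$ optimal for $\phi+\alpha+\beta$. The set $U=\{a: y_a>\phi_a\}$ lies in $S$, and $x<y$ on $U$. Lemma 3.1 gives a flow $z$ between $x$ and $y$ with $z_a=\min\{y_a,\,x_a+\alpha_a\}$ on $U$. Then $z'=x+y-z$ is also a flow between $x$ and $y$.

Both $z$ and $z'$ are at least $l$ everywhere and at most $\phi$ outside $U$, because $x$ and $y$ are. On $U$,

$$
z_a\le x_a+\alpha_a\le\phi_a+\alpha_a,\qquad z'_a=\max\{x_a,\,y_a-\alpha_a\}\le\phi_a+\beta_a .
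$$

So $z$ is feasible for $\phi+\alpha$ and $z'$ is feasible for $\phi+\beta$. Since $cz+cz'=cx+cy$, inequality (3) follows. $\square$

Claims 3.1 and 3.2 of [1] are the cases of (3) in which $\alpha$ and $\beta$ are distinct unit vectors.

## 4 Upper Bound on the Expected Value

For a random variable $\Phi_i$ with values in a bounded interval $[L_i,H_i]$, where $L_i<H_i$, put

$$
p_i^H=\frac{E[\Phi_i]-L_i}{H_i-L_i},\qquad p_i^L=1-p_i^H .
$$

These are the weights on the two endpoints which reproduce the mean. The next statement is Proposition 4.1 of [1], quoted there from [2] for independent variables. The proof below does not use independence.

**Proposition 4.1** *Let $\Phi$ be a random vector in the box $\prod_{i=1}^n[L_i,H_i]$. Let $g$ be a finite, non-increasing, convex function on this box, with convex marginal return functions with respect to every pair of coordinates. Put $p^H=\min_i p_i^H$ and $p^L=1-p^H=\max_i p_i^L$. Then*

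$$
E[g(\Phi)]\le p^L g(L_1,\dots,L_n)+p^H g(H_1,\dots,H_n).
$$

**Proof:** Let the subscripts $<i$ and $>i$ denote the coordinates before and after $i$. The numbers

$$
\Delta_i=g(H_{<i},H_i,L_{>i})-g(H_{<i},L_i,L_{>i})
$$

are non-positive and sum to $g(H)-g(L)$. Move from $L$ to $\Phi$ one coordinate at a time. The change in $g$ at step $i$ is

$$
\begin{aligned}
g(\Phi_{<i},\Phi_i,L_{>i})-g(\Phi_{<i},L_i,L_{>i})
&\le g(H_{<i},\Phi_i,L_{>i})-g(H_{<i},L_i,L_{>i})\\
&\le \frac{\Phi_i-L_i}{H_i-L_i}\,\Delta_i .
\end{aligned}
$$

The first inequality applies the marginal return property to each earlier coordinate in turn. The second is convexity in coordinate $i$. Summing over $i$ and taking expectations gives

$$
E[g(\Phi)]-g(L)\le\sum_i p_i^H\Delta_i\le p^H\sum_i\Delta_i=p^H\big(g(H)-g(L)\big).\qquad\square
$$

Now let some links of the network have random upper capacities $\Phi_a\in[L_a,H_a]$, and let the other capacities be fixed. An almost surely constant capacity is counted as fixed, so $0<p_a^H<1$ for each random link. Partition the random links into stars $S_1,\dots,S_h$, and put

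$$
q_k^L=\max_{a\in S_k}p_a^L,\qquad q_k^H=1-q_k^L .
$$

For a string of labels $\sigma\in\{L,H\}^h$, let $\phi^\sigma$ be the capacity vector in which the links of $S_k$ are all at their low values if $\sigma_k=L$, and all at their high values if $\sigma_k=H$.

**Theorem 4.2** *Let the bounded random capacities and the stars be as above. If the vectors $\Phi_{S_1},\dots,\Phi_{S_h}$ are mutually independent, then*

$$
E[f(\Phi)]\le\sum_{\sigma\in\{L,H\}^h}\Big(\prod_{k=1}^h q_k^{\sigma_k}\Big)f(\phi^\sigma). \tag{4}
$$

**Proof:** All weights in (4) are positive. If (1) is infeasible with every random capacity low, the right side is $+\infty$. Otherwise $f$ is finite on the whole box of capacities.

Condition on the capacities outside $S_k$. By independence, this does not change the distribution of $\Phi_{S_k}$. By Section 3, Proposition 4.1 applies to $f$ as a function of the capacities in $S_k$. Hence $E[f(\Phi)]$ does not decrease when $\Phi_{S_k}$ is replaced by an independent vector which is all low with probability $q_k^L$ and all high with probability $q_k^H$.

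The groups are still independent after this replacement, so we can make it for $k=1,\dots,h$ in turn. The final expectation is the right side of (4). $\square$

Grouping the links by terminal node gives inequality (14) of [1], and grouping them by initial node gives its stated counterpart. A partition may also contain stars of both kinds, as in the last vehicle allocation experiment of [1].

## 5 Examples

Computational results for (4) are reported in [1]. The two examples here show that the bound can be exact and that the directions of the links matter. In both, $b=0$ and $l=0$, and two links of zero cost have independent capacities, each equal to $0$ or $1$ with probability $1/2$. A return link from $t$ to $s$ has cost $-1$ and capacity $2$.

First let both random links go from $s$ to $t$, so that they form a star. Then $f(\phi)=-\phi_1-\phi_2$ on $[0,1]^2$, and both sides of (4) equal $-1$.

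Next let the random links be $(s,w)$ and $(w,t)$. They share a node but do not form a star. Now $f(\phi)=-\min\{\phi_1,\phi_2\}$ and $E[f(\Phi)]=-1/4$. Treating the two links as one group would give $-1/2$, which is not an upper bound.

## 6 Conclusion

Compared with [1], the proof needs no optimality conditions, no out-of-kilter method and no case analysis of optimal solutions. Initial and terminal nodes are treated together, arbitrary real increments are covered directly, and the inequality imported from [2] is proved in a few lines.

The closer comparison is with the cycle proof in the tradition of [4, 5, 10], which ends with the same kind of exchange as Theorem 3.2. Written out from first principles, it builds that exchange in four steps:

1. Follow a walk to find a conformal cycle in a nonzero circulation.
2. Decompose $y-x$ into such cycles by induction on its support.
3. Check that a simple cycle increases at most one link of a star.
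4. Sort and recombine the cycles.

Lemma 3.1 can be obtained in that way too, and we do not claim its statement as new. Its proof here replaces the four steps by one extremal choice and a move on one link, similar to a push in a preflow algorithm [6, 7]. Cycle decomposition remains the more general tool, since it also handles substitute links which do not meet at a node. For the stars in the Donohue–Birge bound, the only network fact needed is that a link has opposite signs at its two ends.
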